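\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{The optimal work of inexact fixed point schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the total inner work needed to solve $x=f(x)$ when the contraction $f$ is evaluated by an inner solver that reduces the error of its initial guess by a prescribed factor. Work is measured in digits gained by that solver. For contractions with constant $L=1-\theta$ in general norms, reducing the outer error by a factor $\varepsilon$ takes work of the exact order
\[
\frac1\theta\,\log\log\frac1\theta\,\log\frac1\varepsilon .
\]
The lower bound holds in high dimension for all deterministic methods that access the norm by evaluating it, whatever their tolerances, initial guesses and acceleration techniques. Thus a bounded number of inner digits per step cannot preserve the speed of the exact iteration, even on average and up to a constant. The bound is attained by a stationary relaxation. For affine $f$, the double logarithm can be removed.
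\end{abstract}

{\it Keywords: Inexact fixed point iteration, Inner-outer iteration, Warm start, Termination criteria, Complexity, Optimal transport}

\section{Introduction}

In many fixed point iterations, each function evaluation hides an equation system that is solved by a second iteration, and most of the computing time is spent there. This raises the following question: How many digits does the inner solver have to gain, over the whole computation, for the outer error to decrease by a given factor?

For Newton's method, the choice of inner tolerances is well understood \cite{des,ew}. For fixed point schemes such as the Picard and the Dirichlet-Neumann iteration, it was studied by Birken \cite{birken}. He recommends starting the inner solver at the current iterate and terminating it relative to its initial residual. He shows that the limit of the resulting iteration is the exact solution for any tolerance, and in his experiments one digit per step is the most efficient choice.

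That theorem assumes that the limit exists, which is a real restriction when the Lipschitz constant $L$ is close to one. For $f(x)=-Lx$, a relative tolerance $\tau$ permits the step $x\mapsto-(L+\tau(1+L))x$. The plain iteration therefore needs $\tau$ of order $1-L$, that is, about $\log\frac1{1-L}$ digits per step. Tolerances that are small in terms of the outer contraction factor also appear in recent results on nonlinear finite element solvers \cite{hpsv} and on flexible GMRES \cite{gn}.

However, one is free to change the outer iteration. A method can relax or extrapolate, build initial guesses from its entire history, resume an earlier solve, or mix a few very accurate solves with many coarse ones. One may hope that some such strategy makes inexactness cost only a constant factor. To our knowledge, this has not been decided. Work-optimal tolerances have been derived for given outer iterations \cite{alfeld,ggk,wg}, while the lower bounds for general methods in \cite{pr,jr} count exact evaluations and do not see the inner work.

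We show that inexactness costs a factor of order $\log\log\frac1{1-L}$. First, we give a relaxation that achieves this factor, and a second scheme that achieves a constant factor for affine problems. Then we prove the matching lower bound, which is the main contribution. It cannot come from a divergence example, because an inner solver with any tolerance reaches any accuracy when it is restarted often enough. Instead, we show that a method that is too cheap carries a definite amount of perturbation from each of many time scales, and that in a suitable norm these amounts add up.

This norm is defined by nested optimal transport problems. Bravo and Cominetti \cite{bc} used such a construction, realized in the maximum norm, to prove sharp bounds for the Krasnosel'skii-Mann iteration. A recursion that includes evaluation errors appears as an upper estimate in \cite{bcp}.

\section{Inexact Fixed Point Methods}

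\subsection{Termination criterion and work}

Let $f:\mathbb R^d\to\mathbb R^d$ have Lipschitz constant $L<1$ in some norm. We write $\theta=1-L$, and denote the fixed point by $x^*$ and the starting vector by $y_0$. An \emph{inner solve} takes an argument $x$, an initial guess $w$ and a tolerance $\tau\in(0,\frac12]$, and returns some $y$ with
\begin{equation}\label{crit}
\|y-f(x)\|\le\tau\|w-f(x)\|.
\end{equation}
Its \emph{work} is $\log_2(1/\tau)$. Up to a constant, this is the iteration count of a linearly convergent solver. The case $w=x$ is the criterion of \cite{birken}, written for errors instead of residuals. Note that \eqref{crit} implies
\begin{equation}\label{post}
\|y-f(x)\|\le\frac{\tau}{1-\tau}\|y-w\|.
\end{equation}

A \emph{method} is a deterministic algorithm that knows $L$, $\varepsilon$ and $y_0$. It obtains all further information from inner solves and from evaluations of the norm, the latter being free of charge. It may do arbitrary computations to choose $x$, $w$ and $\tau$. We only require that the number of inner solves and norm evaluations has a bound independent of $d$. The output $\hat x$ has to satisfy
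\[
\|\hat x-x^*\|\le\varepsilon\|y_0-x^*\|
\]
for every dimension, norm and $f$, and for all answers consistent with \eqref{crit}. Let $W(L,\varepsilon)$ be the infimum, over all methods, of the worst case total work.

\begin{theorem}\label{main}
There are absolute constants $c,C,\theta_0>0$ such that for $0<\theta\le\theta_0$ and $0<\varepsilon\le\frac12$,
\[
\frac c\theta\log\log\frac1\theta\,\log\frac1\varepsilon\;\le\; W(L,\varepsilon)\;\le\;\frac C\theta\log\log\frac1\theta\,\log\frac1\varepsilon .
\]
\end{theorem}

The upper bound follows from theorem \ref{upper}. The lower bound is proved in section \ref{lowersec}.

\subsection{Relaxation on all time scales}

Let $L\ge\frac12$ and $K=\lceil\log_2(1/\theta)\rceil$. We store $K$ moving averages, starting from $z^i_0=y_0$, and pull the iterate slightly towards each of them. For $k\ge1$,
\begin{equation}\label{scheme}
\begin{aligned}
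x_k&=y_{k-1}+\frac1K\sum_{i=1}^K2^{-i}(z^i_{k-1}-y_{k-1}),\\
y_k&=\text{result of an inner solve at $x_k$ with initial guess $y_{k-1}$},\\
z^i_k&=z^i_{k-1}+2^{-i}(y_k-z^i_{k-1}),\qquad i=1,\dots,K.
\end{aligned}
\end{equation}
The smoothing effect of averages with heavy tails is known for linear operators \cite{dungey}. The splitting \eqref{split} below is a discrete form of the coupling in \cite{lw}.

\begin{theorem}\label{upper}
For $\tau\le1/(200K^2)$, the iteration \eqref{scheme} satisfies
\[
\|y_k-x^*\|\le2(1-\theta/8)^k\|y_0-x^*\|.
\]
\end{theorem}

Proof: Set $y_k=y_0$ for $k<0$. Then $x_k=\sum_{j\ge1}p_jy_{k-j}$ with a nonincreasing probability sequence $p$. It is the mixture of the geometric distributions $\alpha(1-\alpha)^{j-1}$ in which $\alpha=2^{-i}$ has weight $2^{-i}/K$ and the remaining weight is placed at $j=1$.

Let $s=\theta/8$ and $\lambda=1/(1-s)$. Since $2^{-K}\ge4s$, we have $\lambda^{2^K}\le4/3$. For $4s\le\alpha\le1$ we have $\sum_j\alpha(1-\alpha)^{j-1}\lambda^j=\alpha/(\alpha-s)\le1+4s/(3\alpha)$. Thus $\Pi=\sum_jp_j\lambda^j\le1+8s/3$, and
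\begin{equation}\label{moments}
L\Pi\le1-\tfrac23\theta,\qquad \sum_{l\ge1}\lambda^l\sum_{j\ge l}p_j=\frac{\Pi-1}{s}\le\frac83.
\end{equation}

Fix $N$ and put $\xi_k=y_k-f(x_k)$, $D=\|y_0-x^*\|$ and $E=\sum_{k=1}^N\lambda^k\|\xi_k\|$. From $\|y_k-x^*\|\le\|\xi_k\|+L\sum_jp_j\|y_{k-j}-x^*\|$ and \eqref{moments} we obtain, by induction and by summation respectively,
\begin{equation}\label{apriori}
\lambda^k\|y_k-x^*\|\le D+E\quad(k\le N),\qquad \sum_{k=1}^N\lambda^k\|y_k-x^*\|\le\frac4\theta(D+E).
\end{equation}
It remains to show $E\le D$. Define
\[
Y(m)=\sum_{k=m+1}^N\lambda^k\|y_k-y_{k-m}\|.
\]
By \eqref{apriori}, $Y(2^K)/2^K\le10(D+E)$. For $m\in\{1,2,4,\dots,2^{K-1}\}$ and $k>m$ we have
\begin{equation}\label{split}
x_k-x_{k-m}=\sum_{j\ge1}q_j(y_{k-j}-y_{k-j-m})+\frac12\sum_{j\ge1}p_{j+m}(y_{k-j}-y_{k-j-2m}),
\end{equation}
where $q_j=p_j-\frac12p_{j+m}-\frac12p_j\mathbf 1_{j>m}\ge0$. Let $a=\frac12\sum_j\lambda^jp_{j+m}$. Then $\sum_jq_j\lambda^j\le\Pi-2a$, and the component $\alpha=1/(2m)$ of $p$ shows $a\ge1/(8mK)$.

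The differences in \eqref{split} whose lower index is not positive have total weight at most $\sum_{j\ge k-m}p_j$, and each has norm at most $2(D+E)$. Furthermore, $\|y_k-y_{k-m}\|\le L\|x_k-x_{k-m}\|+\|\xi_k\|+\|\xi_{k-m}\|$. Summing with the weights $\lambda^k$ and using \eqref{moments} gives
\[
Y(m)\le(1-2La)Y(m)+LaY(2m)+\tfrac73E+\tfrac{64}9(D+E).
\]
Hence $Y(m)/m\le Y(2m)/(2m)+80K(D+E)$, and so $Y(1)\le90K^2(D+E)$. Since $\lambda\|y_1-y_0\|\le3(D+E)$, the estimate \eqref{post} yields
\[
E\le\frac\tau{1-\tau}\,93K^2(D+E)\le\tfrac12(D+E).
\]
Thus $E\le D$. \eop

We therefore need $\lceil8\theta^{-1}\ln(2/\varepsilon)\rceil$ solves, each of work $\log_2(200K^2)$. This is the upper bound in theorem \ref{main}.

\subsection{Application: Picard iteration}

For $f(x)=A(x)^{-1}b$, one tests the residual criterion $\|A(x)y-b\|\le\tau_r\|A(x)w-b\|$. It implies \eqref{crit} with $\tau=\kappa\tau_r$, where $\kappa$ bounds the condition numbers of the $A(x)$. If $f$ is a contraction, \eqref{scheme} thus converges at the above rate for $\tau_r=1/(200K^2\kappa)$. No assumption on the existence of a limit is needed.

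\subsection{Affine fixed point equations}

For $f(x)=Gx+b$ with $\|G\|\le L$, the perturbations of successive steps can be made to cancel. We borrow the principle of higher order sigma-delta modulation \cite{dd}. Let $\gamma_j=\binom{j+2}2$ and $s_k=\gamma_0+\dots+\gamma_{k-1}$, and start from $x_1=y_0$. In step $k$, compute $y_k$ by an inner solve with the argument and the initial guess
\[
\bar x_k=\frac1{s_k}\sum_{j=1}^k\gamma_{k-j}x_j,\qquad w_k=\frac1{s_k}\Big(x_k+\sum_{j=1}^{k-1}\gamma_{k-j}z_j\Big),
\]
and set $z_k=x_k+s_k(y_k-w_k)$ and $x_{k+1}=\frac12(x_k+z_k)$. Each of the two sums can be updated using three stored vectors.

\begin{theorem}\label{affine}
For affine $f$ and $\tau\le1/200$, this iteration satisfies
\[
\|x_{k+1}-x^*\|\le2(1-\theta/8)^k\|y_0-x^*\|.
\]
\end{theorem}

Proof: As $f$ is affine,
\[
\xi_k:=s_k(y_k-f(\bar x_k))=\sum_{j=1}^k\gamma_{k-j}(z_j-f(x_j)).
\]
Since $\sum_j\gamma_jt^j=(1-t)^{-3}$, the perturbation $z_k-f(x_k)$ is the third backward difference of $\xi$, where $\xi_k=0$ for $k\le0$. With $Q=\frac12(I+G)$ this gives
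\[
x_{k+1}-x^*=Q^k(y_0-x^*)+\frac12\sum_{j=0}^{k-1}C_j\xi_{k-j},\qquad \sum_jC_jt^j=(1-t)^3(I-tQ)^{-1}.
\]
Here $C_0,C_1,C_2$ have norms at most $1,4,7$, and $C_j=(Q-I)^3Q^{j-3}$ for $j\ge3$. Expanding in powers of $G$ shows
\[
\|(I-Q)Q^l\|\le2^{-l}\binom l{\lfloor l/2\rfloor}\le(l+1)^{-1/2}.
\]
Let $\lambda=(1-\theta/2)^{-1/4}\le2^{1/4}$, so that $\|Q\|\le\lambda^{-4}$. For $j=3+4l+r$ with $0\le r\le3$ it follows that $\lambda^j\|C_j\|\le2(l+1)^{-3/2}$. Hence $\sum_j\lambda^j\|C_j\|\le40$.

Let $R=\max_{0\le k\le N}\lambda^k\|x_{k+1}-x^*\|$. By \eqref{post}, $\|\xi_k\|\le\frac{2\tau}{1-\tau}\|x_{k+1}-x_k\|$, so $\lambda^k\|\xi_k\|\le5\tau R$. Therefore $R\le\|y_0-x^*\|+100\tau R$. The claim follows since $\lambda^{-1}\le1-\theta/8$. \eop

\subsection{Application: Dirichlet-Neumann coupling}

Consider $u=S(F(u))$, where $S$ and $F$ have positive Lipschitz constants with $L_SL_F<1$ and both are evaluated inexactly. The function $f(u,v)=(S(v),F(u))$ has Lipschitz constant $\sqrt{L_SL_F}$ in the norm $\max\{\sqrt{L_F}\|u\|,\sqrt{L_S}\|v\|\}$. If both subsolvers satisfy \eqref{crit}, then so does the pair. Thus theorem \ref{upper} covers nested equations. For a linear transmission problem, $S$ and $F$ are affine, and by theorem \ref{affine} a fixed error reduction in each subdomain suffices, however close $L_SL_F$ is to one.

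\section{The Lower Bound}\label{lowersec}

We first treat solves with $\tau=\frac12$ whose arguments are affine combinations of earlier results. The general case is reduced to this one in section \ref{general}.

\subsection{A worst case norm}

Let $y_0,\dots,y_N$ be a basis of a real vector space $V$, and write $v=\sum_jv_jy_j$. Let $V_k$ be the span and $A_k$ the affine hull of $y_0,\dots,y_k$. A \emph{run} is any sequence $x_k\in A_{k-1}$, $k=1,\dots,N$. We think of $y_k$ as the result of a solve at $x_k$, and of the origin as the fixed point. We put $x_0=y_0$, add an index $*$ with $x_*=y_*=0$, and set $I_k=\{*,0,\dots,k\}$. The linear map $T$ with $Ty_j=x_j$ maps $V_k$ into $V_{k-1}$ and $A_k$ into $A_{k-1}$ for $k\ge1$.

A pseudometric $D$ on $I_N$ defines the \emph{transport seminorm} \cite{ae}
\begin{align*}
v\;\mapsto\;&\min\Big\{\sum_{i\ne j}\varphi_{ij}D_{ij}:\ \varphi\ge0,\ v=\sum_{i\ne j}\varphi_{ij}(y_i-y_j)\Big\}\\
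=&\max\big\{\ell(v):\ \ell\text{ linear},\ |\ell(y_i-y_j)|\le D_{ij}\text{ for all }i,j\big\}.
\end{align*}
The equality is linear programming duality, and the value at $y_i-y_j$ is $D_{ij}$. We call $\varphi$ a flow for $v$. By the triangle inequality, there is an optimal flow in which no index both sends and receives, and we always use such a flow. It involves an index $j\ge0$ only if $v_j\ne0$, and $*$ only if $\sum_jv_j\ne0$. In particular, the seminorm on $V_k$ depends only on the restriction of $D$ to $I_k$.

Given weights $\omega_j\ge0$ with $\omega_*=0$, there is a unique transport seminorm $[\cdot]_\omega$ with
\begin{equation}\label{rec}
[y_i-y_j]_\omega=\omega_i+\omega_j+L[x_i-x_j]_\omega\qquad(i\ne j).
\end{equation}
Indeed, $D_{*0}=\omega_0/\theta$, and the seminorm on $V_{k-1}$ determines the right hand side on $I_k$, which is a pseudometric. By induction, $[\cdot]_\omega$ is monotone and positively homogeneous in $\omega$, and on $V_k$ it depends only on the data up to step $k$. Furthermore,
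\begin{equation}\label{back}
[v]_\omega\ge\sum_j\omega_j|v_j|+L[Tv]_\omega .
\end{equation}
To see this, take a functional $\ell'$ attaining the maximum for $Tv$, and use $\ell(y_j)=\omega_j\operatorname{sign}v_j+L\ell'(x_j)$.

Our norm is $\|\cdot\|=[\cdot]_e$, with the positive weights defined recursively by
\begin{equation}\label{edef}
e_0=\theta,\qquad e_k=\tfrac12\min_{0\le j<k}\big(e_j+L\|x_k-x_j\|\big).
\end{equation}
The number $e_k$ will bound the error of solve $k$. Let $p(k)$ be a minimizing index and $u_k=y_k-y_{p(k)}$. Then
\begin{equation}\label{step}
\|u_k\|=\min_{0\le j<k}\|y_k-y_j\|=3e_k.
\end{equation}

In an optimal flow for $x\in A_k$, the index $*$ receives mass one. Thus $x=\sum_{j=0}^kP_jy_j+J$ with a probability vector $P$ and $\|x\|=\sum_jP_j\|y_j\|+\|J\|$. The smallest error attainable after $k$ steps is therefore
\[
\delta_k:=\min_{x\in A_k}\|x\|=\min_{0\le j\le k}\|y_j\|.
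\]
We have $\delta_0=1$, and $\|y_k\|=e_k+L\|x_k\|$ gives $L\delta_{k-1}\le\delta_k\le\delta_{k-1}$. For $x=x_k$, $k\ge1$, we write the decomposition as $x_k=\sum_{j<k}P_{kj}y_j+J_k$, so that
\begin{equation}\label{chain}
\|y_k\|=e_k+L\|J_k\|+L\sum_{j<k}P_{kj}\|y_j\|.
\end{equation}
The vector $J_k$ accounts for extrapolation. Let $\mu=\sum_{r\ge0}(LP)^r$, where $P=(P_{kj})$ is strictly lower triangular. Then $\mu_{kj}$ is the discounted probability that the decreasing Markov chain $P$, started at $k$, visits $j$. Hence
\begin{equation}\label{mu}
0\le\mu_{kj}\le1,\qquad\mu_{bk}\mu_{kj}\le\mu_{bj}.
\end{equation}

\begin{theorem}\label{runs}
Let $m\ge2$ be an integer, $M=16m^24^m$ and $18\theta m^M\le1$. Then every run with $\delta_N\le\frac12$ satisfies
\[
N\ge\frac m{240}\,\frac{\log\delta_N}{\log L}.
\]
\end{theorem}

The proof takes up the next three subsections. Throughout, $m$ is fixed and $B=2\cdot4^m$.

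\subsection{Perturbations within a time window}

Fix $0\le a<b\le N$. Let $|\cdot|_a=[\cdot]_\omega$ with $\omega_j=e_j\mathbf 1_{j>a}$. This seminorm measures only the perturbations made after step $a$. It vanishes on $V_a$ and is bounded by $\|\cdot\|$. The first lemma says that a vector that has improved quickly must contain such perturbations.

\begin{lemma}\label{one}
For all $x\in A_b$,
\[
\|x\|+2^m|x|_a\ge\delta_a-6\theta\delta_a\frac{b-a}m.
\]
\end{lemma}

Proof: For $\beta\in\{2,4,\dots,2^m\}$ and $a\le k\le b$, let
\[
R_k(\beta)=\min_{x\in A_k}\big(\|x\|+(\beta-1)|x|_a\big).
\]
Then $R_a(\beta)=\delta_a$, and $R_k(\beta)$ is nonincreasing in $k$.

This minimization is a shortest path problem. Take two copies of $I_k$, with edge lengths $\|y_i-y_j\|$ in the first and $(\beta-1)|y_i-y_j|_a$ in the second, and join the two copies of each $j\ge0$ by an edge of length zero. Consider a unit flow from the second $*$ to the first. Its net flows over the joining edges are the coefficients of some $x\in A_k$. Its part in the first copy and its reversed part in the second are flows for $x$. Conversely, any $x\in A_k$ with two such flows gives a unit flow. A simple shortest path is optimal, so there is a minimizer $x$ with all coefficients in $\{0,1,-1\}$.

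Suppose that $\Delta=R_{k-1}(\beta)-R_k(\beta)>0$. Then the coefficient of $y_k$ in $x$ is $\pm1$. Thus $x\mp u_k\in A_{k-1}$, and \eqref{step} gives $\Delta\le3\beta e_k$. On the other hand, $Tx\in A_{k-1}$, and \eqref{back} for both seminorms gives $R_k(\beta)\ge\beta e_k+LR_{k-1}(\beta)$. Hence $0<\Delta\le\theta\delta_a-\beta e_k$.

So step $k$ decreases $R(\beta)$ only if $\beta e_k<\theta\delta_a$, and then by at most $3\beta e_k$. Summed over the dyadic values of $\beta$, this is at most $6\theta\delta_a$. Consequently, one of the $m$ values satisfies $\delta_a-R_b(\beta)\le6\theta\delta_a(b-a)/m$, which implies the claim. \eop

\subsection{Delayed perturbations}

We now split the norm of a vector according to how many applications of $f$ a perturbation has passed through. For every $v$, fix an optimal flow $\varphi^v$ for $\|v\|$, independently of $a$ and $b$, and define
\[
c_0(v)=\sum\varphi^v_{ij}(e_i+e_j),\qquad c_{r+1}(v)=L\sum\varphi^v_{ij}\,c_r(x_i-x_j).
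\]
Repeated use of the expansion
\begin{equation}\label{expand}
\|v\|=c_0(v)+L\sum\varphi^v_{ij}\|x_i-x_j\|
\end{equation}
shows that
\begin{equation}\label{budget}
\sum_{r\ge0}c_r(v)\le\|v\|.
\end{equation}
Let $h_k=\delta_a-\|y_k\|$ be the improvement over step $a$. Then $h_k\le0$ for $k\le a$, and \eqref{chain} reads
\begin{equation}\label{h}
h_k=\theta\delta_a-e_k-L\|J_k\|+L\sum_{j<k}P_{kj}h_j .
\end{equation}
The second lemma says that fast improvement forces delayed perturbations into the steps $u_j$ or the extrapolations $J_j$.

\begin{lemma}\label{two}
Let $n\ge1$ with $L^n\ge\frac12$, and put $c(v)=\sum_{n\le r<b-a}c_r(v)$. Then for $a<k\le b$,
\[
h_k\le\theta\delta_a\Big(n+1+\frac1m\sum_{j=a+1}^b\Big(12+2B\frac{c(u_j)}{e_j}\Big)\Big)+B\sum_{j=a+1}^k\mu_{kj}\,c(J_j).
\]
\end{lemma}

Proof: \emph{Step 1: A norm that amplifies delayed perturbations.} Let $\|\cdot\|_0=[\cdot]_\omega$ with $\omega_j=(1+B\mathbf 1_{j>a})e_j$. Let $\|\cdot\|_{r+1}$ be the transport norm with distances $e_i+e_j+L\|x_i-x_j\|_r$ for $i\ne j$. By induction, $\|\cdot\|\le\|\cdot\|_{r+1}\le\|\cdot\|_r$, and all these norms coincide on $V_a$. We write $\|\cdot\|'=\|\cdot\|_n$ and claim
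\begin{align}
\|y_i-y_j\|'&\ge e_i+e_j+L\|x_i-x_j\|'\quad(i\ne j),\label{n1}\\
\|v\|'&\ge4^m|T^nv|_a,\label{n2}\\
\|v\|'&\le\|v\|+Bc(v)\quad(v\in V_b).\label{n3}
\end{align}
The first inequality follows from $\|\cdot\|_{n-1}\ge\|\cdot\|_n$. Applying $T$ to an optimal flow gives $\|v\|_{r+1}\ge L\|Tv\|_r$. Together with $\|\cdot\|_0\ge B|\cdot|_a$, this proves the second. For the third, use the flows $\varphi^v$ to obtain
\begin{align*}
\|v\|_{r+1}&\le c_0(v)+L\sum\varphi^v_{ij}\|x_i-x_j\|_r,\\
\|v\|_0&\le(1+B)c_0(v)+L\sum\varphi^v_{ij}\|x_i-x_j\|_0 .
\end{align*}
Expand $\|v\|_n$ in this way $b-a$ times and compare with \eqref{expand}. The terms $c_r(v)$ with $r\ge n$ acquire the factor $1+B$. The remaining vectors lie in $V_a$, where the norms coincide. This proves \eqref{n3}.

The seminorm $\Lambda(x)=2^m|T^nx|_a$ vanishes on $V_a$ and is bounded by $2^{-m}\|\cdot\|'$, by \eqref{n2}. For $x\in A_b$ we apply lemma \ref{one} to $T^nx$, noting that $L^n\|T^nx\|\le\|x\|$ by \eqref{back}. Since $L^{n+1}\ge1-(n+1)\theta$, we get
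\begin{equation}\label{cap}
L\Lambda(x)\ge L^{n+1}\Lambda(x)\ge\delta_a-L\|x\|-\gamma,\qquad\gamma:=\theta\delta_a\Big(n+1+6\frac{b-a}m\Big).
\end{equation}

\emph{Step 2: A measure of improvement with a small Lipschitz constant.} Fix $\beta\in\{2^{-1},\dots,2^{-m}\}$. We define numbers $g_0,\dots,g_b$ and functions $G_k,\Phi_k$ on $A_k$ recursively by
\begin{align*}
G_k(x)&=\max_\pi\Big(\sum_j\pi_jg_j-\beta\Big\|x-\sum_j\pi_jy_j\Big\|'\Big),\\
\Phi_k(x)&=\min\big\{L\Lambda(x),\ \max\{0,\theta\delta_a+LG_k(x)\}\big\},
\end{align*}
where $\pi$ runs over the probability vectors on $\{0,\dots,k\}$, and
\[
g_0=-\beta e_0,\qquad g_k=\Phi_{k-1}(x_k)-\beta e_k .
\]
The function $\Phi_k$ has Lipschitz constant $L\beta$ in $\|\cdot\|'$ and vanishes at points of $V_a$. In particular, $g_k=-\beta e_k$ for $k\le a$. We prove by induction on $k\ge1$ that
\begin{equation}\label{lip}
|g_i-g_j|\le\beta\|y_i-y_j\|'\quad(0\le i,j\le k),\qquad G_k=G_{k-1}\text{ on }A_{k-1}.
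\end{equation}
By the second statement for smaller indices, $g_j=\Phi_{k-1}(x_j)-\beta e_j$ for all $0\le j\le k$. With \eqref{n1}, this gives the first statement for $k$.

Now let $x\in A_{k-1}$, and let $\pi$ be a probability vector on $\{0,\dots,k\}$. In an optimal flow for $\|\sum_j\pi_jy_j-x\|'$, the index $*$ is not involved, and $k$ sends amounts $\varphi_{kj}$ with sum $\pi_k$ to indices $j<k$. Move these amounts from $\pi_k$ to the $\pi_j$. The norm decreases by at least $\sum_j\varphi_{kj}\|y_k-y_j\|'$, while $\sum_j\pi_jg_j$ decreases by at most $\beta$ times this number. So the maximum in $G_k(x)$ is attained with $\pi_k=0$, which completes the induction.

\emph{Step 3: The $g_k$ grow slowly.} Let $\Gamma_k=\max\{0,g_0,\dots,g_k\}$, so that $\Gamma_a=0$. Since $G_{k-1}\le\Gamma_{k-1}$, we have $g_k\le\Gamma_{k-1}+\theta\delta_a-\beta e_k$. By \eqref{lip}, also $g_k\le\Gamma_{k-1}+\beta\|u_k\|'$. Thus step $k$ increases $\Gamma$ only if $\beta e_k<\theta\delta_a$, and then by at most $\beta\|u_k\|'$. Summed over the $m$ values of $\beta$, this is at most $2\theta\delta_a\|u_k\|'/e_k$. By \eqref{step} and \eqref{n3}, there is therefore a $\beta$ with
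\begin{equation}\label{record}
\Gamma_b\le\frac{\theta\delta_a}m\sum_{j=a+1}^b\Big(6+2B\frac{c(u_j)}{e_j}\Big).
\end{equation}

\emph{Step 4: Comparison with the true improvement.} Let $Z_k=B\sum_{a<j\le k}\mu_{kj}c(J_j)$. Then $Z_k=0$ for $k\le a$, and $Z_k=Bc(J_k)+L\sum_jP_{kj}Z_j$ for $k>a$. We show by induction that
\begin{equation}\label{compare}
g_k\ge h_k-\gamma-Z_k\qquad(0\le k\le b).
\end{equation}
Since $h_k=\delta_a-e_k-L\|x_k\|$, inequality \eqref{cap} gives $L\Lambda(x_k)-\beta e_k\ge h_k-\gamma$. This settles the case $k\le a$, and also the first entry of the minimum in $\Phi_{k-1}(x_k)$ for $k>a$. For the second entry, choose $\pi_j=P_{kj}$ in $G_{k-1}(x_k)$. Using $\beta\le1$, \eqref{n3} and \eqref{h}, we find
\begin{align*}
\theta\delta_a+LG_{k-1}(x_k)-\beta e_k&\ge\theta\delta_a-e_k+L\sum_jP_{kj}(h_j-\gamma-Z_j)-L\|J_k\|-Bc(J_k)\\
&\ge h_k-\gamma-Z_k.
\end{align*}
This proves \eqref{compare}. Hence $h_k\le\gamma+\Gamma_b+Z_k$, and \eqref{record} gives the claim. \eop

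\subsection{Summation over the time scales}

We apply lemma \ref{two} on $M$ scales with disjoint ranges of delays, which have to share the budget \eqref{budget}. The weights $\mu_{kj}$ differ from scale to scale, so we first compare them with a common weight.

\medskip
Proof of theorem \ref{runs}: For $i=1,\dots,M$ let $n_i=m^i$ and $c^i(v)=\sum_{n_i\le r<mn_i}c_r(v)$. By \eqref{budget}, $\sum_ic^i(v)\le\|v\|$. The assumption on $\theta$ gives $L^{9n_M}\ge\frac12$.

\emph{Step 1: Windows.} The numbers $H_k=\log\delta_k/\log L$ start at zero and have increments in $[0,1]$. Since $\delta_N\le\frac12$, we have $H_N\ge9n_M$. Let $H\ge H_N/2$ be the largest multiple of $8n_M$ that does not exceed $H_N$. It suffices to prove $N\ge mH/120$. For this we may shorten the run so that $N$ is the first index with $H_N\ge H$.

On scale $i$, cut the run at the first indices where $H_k$ reaches $0,8n_i,16n_i,\dots,H$. This partitions $\{1,\dots,N\}$ into $H/(8n_i)$ windows $(a,b]$, each of which is contained in a single window of every larger scale. In such a window, $7n_i\le H_b-H_a\le9n_i$ and $\|y_b\|=\delta_b$. Hence
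\begin{equation}\label{gain}
\delta_b\ge\tfrac12\delta_a,\qquad h_b\ge(1-L^{7n_i})\delta_a\ge\tfrac72n_i\theta\delta_a .
\end{equation}

\emph{Step 2: A common weight.} For $j$ in a window $(a,b]$ of scale $i$, put $\nu^i_j=\mu_{bj}$, and let $\nu_j=\sum_i\nu^i_j$. Iterating \eqref{h} gives
\[
0\le h_b\le\sum_{j=a+1}^b\nu^i_j\big(\theta\delta_a-L\|J_j\|\big).
\]
We use $\nu^i_j\le1$, $L\ge\frac12$ and $\delta_j\ge\delta_a/2$, and sum over all windows and scales, to obtain
\begin{equation}\label{junk}
\sum_{j=1}^N\nu_j\frac{\|J_j\|}{\theta\delta_j}\le4MN.
\end{equation}
Let $\sigma=4mB$, so that $M=2m\sigma$, and define
\[
S_i=\Big\{k:\ \sum_{l>i}\nu^l_k\ge\sigma\Big\}.
\]
For fixed $k$, the scales $i$ with $k\notin S_i$ form a final segment of $\{1,\dots,M\}$. Therefore
\begin{equation}\label{unshared}
\sum_{i:\,k\notin S_i}\nu^i_k\le\sigma+1.
\end{equation}
If $k\in S_i$ and $j$ lies in the same window of scale $i$, then \eqref{mu} gives
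\begin{equation}\label{shared}
\sigma\mu_{kj}\le\sum_{l>i}\nu^l_k\,\mu_{kj}\le\nu_j .
\end{equation}

\emph{Step 3: The estimate for one window.} We claim that every window $(a,b]$ of scale $i$ satisfies
\begin{equation}\label{window}
n_i\le\sum_{j=a+1}^b\Big(\nu^i_j\mathbf 1_{j\notin S_i}+\frac{12}m+\frac{2B}m\,\frac{c^i(u_j)}{e_j}+\frac B\sigma\,\nu_j\frac{c^i(J_j)}{\theta\delta_j}\Big).
\end{equation}
If $b-a>mn_i$, the terms $12/m$ suffice. Otherwise, iterate \eqref{h} from $b$, but stop at indices that lie in $S_i$ or do not exceed $a$. This gives
\[
h_b\le\theta\delta_a\sum_{j=a+1}^b\nu^i_j\mathbf 1_{j\notin S_i}+\max\big(\{0\}\cup\{h_k:\ k\in S_i,\ a<k\le b\}\big).
\]
We bound the maximum by lemma \ref{two} with $n=n_i$, using $c\le c^i$ and \eqref{shared}. Dividing by $\theta\delta_a$, and using \eqref{gain}, $\delta_j\le\delta_a$ and $\frac72n_i-(n_i+1)\ge n_i$, we arrive at \eqref{window}.

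\emph{Step 4: Summation.} We sum \eqref{window} over all windows of all scales. With \eqref{unshared}, \eqref{step} and \eqref{junk},
\[
\frac{MH}8\le(\sigma+1)N+\frac{12MN}m+\frac{6BN}m+\frac{4BMN}\sigma\le\frac{15MN}m .
\]
Thus $N\ge mH/120$. \eop

\subsection{Application: Arbitrary methods}\label{general}

It remains to turn a run into an actual fixed point problem. As usual in complexity theory \cite{ny}, we construct the problem while the method is running.

\medskip
Proof of the lower bound in theorem \ref{main}: Consider a method with worst case work $W$ and at most $q$ inner solves and norm evaluations. We start it at $0\in\mathbb R^d$, with $d$ large in terms of $W$ and $q$, and halt it if it is about to exceed either bound.

\emph{The answers.} We maintain a run of current length $k$ and a subspace $U=\operatorname{span}(\hat y_1,\dots,\hat y_k)\oplus U'$ of $\mathbb R^d$, where $\hat y_j$ represents $y_j-y_0$. Whenever the method submits a vector outside $U$, as an argument, as an initial guess, for a norm evaluation or as its output, we append that vector to a basis of $U'$. For $z\in U'$, we report the norm of $\sum_j\alpha_j\hat y_j+z$ as
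\[
\max\Big\{\Big\|\sum_j\alpha_j(y_j-y_0)\Big\|,\ \|z\|_\infty\Big\},
\]
with $\|z\|_\infty$ taken in this basis. Later steps do not change these values. When the same vector is used as a point, we associate with it $y_0+\sum_j\alpha_j(y_j-y_0)\in A_k$.

A solve with tolerance $\tau$ is answered by appending $t=\lceil\log_2(1/\tau)\rceil$ steps to the run, all at the point associated with its argument. Each new $\hat y_j$ is chosen outside the current $U$, and the last one is returned. The final run has length $N\le2W$.

\emph{The problem.} At the end, choose $x^*\notin U$ and let $-x^*$ represent $y_0$. This identifies $U\oplus\mathbb Rx^*$ with $V\oplus U'$. After moving the origin to $x^*$, each submitted point has its associated point as its component in $V$.

The dual unit ball of $V$ is a polytope, and the number $r$ of its vertices $\ell$ is bounded in terms of $N$. The map $v\mapsto(\ell(v))_\ell$ embeds $V$ isometrically into $\mathbb R^r$ with the maximum norm. For large $d$, this map and the coordinates on $U'$ extend to a linear bijection $\mathbb R^d\to\mathbb R^r\times\mathbb R^{d-r}$. The maximum norm in these coordinates agrees with all reported values. Following McShane \cite{mcshane}, define
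\[
f_\ell(v,z)=\min_{j\in I_N}\big(\ell(y_j)+e_j+L\|v-x_j\|_\infty\big),
\]
and let the last $d-r$ components of $f$ be zero. Then $f$ has Lipschitz constant $L$. By \eqref{rec}, $|f_\ell(x_k,z)-\ell(y_k)|\le e_k$, that is,
\[
\|f(x_k,z)-y_k\|\le e_k\qquad(k\in I_N).
\]
For $k=*$, this says that $x^*$ is the fixed point.

\emph{The termination criterion.} Suppose that a solve was answered by the steps $k,\dots,k+t-1$. Its initial guess has a component $w\in A_{k-1}$. In an optimal flow for $y_k-w$, the index $k$ sends mass one to indices $0\le j<k$, so $\|y_k-w\|\ge3e_k$ by \eqref{step}. The initial guess therefore has an error of at least $2e_k$. By \eqref{edef}, each repetition of the argument at least halves $e$. The answer thus has an error of at most $2^{1-t}e_k\le2\tau e_k$, and \eqref{crit} holds.

All answers are therefore admissible. In particular, the method was not halted and has produced an output. The initial error is $1$ and the error of the output is at least $\delta_N$, so $\delta_N\le\varepsilon$.

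Finally, let $m=\lfloor\frac13\log_2\log_2\frac1\theta\rfloor$. Then $16m^24^m\log m=o(\log\frac1\theta)$, so theorem \ref{runs} applies for all sufficiently small $\theta$. As $\ln(1/L)\le2\theta$, we obtain
\[
W\ge\frac N2\ge\frac m{960\,\theta}\ln\frac1\varepsilon .
\]
This is the lower bound. \eop

\subsection{A note on the scope of the results}

Theorem \ref{main} is a worst case statement for $L\to1$ in exact arithmetic. Its constants are not optimized and are not meant as practical parameters. The lower bound uses only the termination criterion of the inner solver, so a particular solver may behave better. It also leaves open what is possible for randomized methods, or for methods designed for one explicitly known norm. Some restriction on the use of structure is necessary, as theorem \ref{affine} shows.

\section{Summary and Conclusions}

We determined, up to absolute constants, the inner work needed to solve a fixed point equation with a warm started inner solver and a relative termination criterion. Compared with the number of exact fixed point steps, the overhead is of order $\log\log\frac1{1-L}$. A stationary relaxation with $O(\log\frac1{1-L})$ stored vectors attains it, whereas the plain iteration requires $\log\frac1{1-L}$ digits per step.

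The rule suggested by \cite{birken}, to gain a fixed number of digits in every inner solve, can therefore be justified for all affine contractions by changing the outer iteration. For nonlinear contractions in general norms, no deterministic choice of tolerances, initial guesses and acceleration achieves a bounded overhead.

\end{document}
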